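# Bias Transfer without a Transfer Assumption: In High Dimensions Every Equivariant Generator Is a Mixup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic oversampling distorts the minority class, and it has been proposed to remove the distortion by measuring it on the majority class. That proposal assumes that the loss bias is nearly the same in both classes. We determine what actually transfers. Suppose the classes differ in finitely many features, with unrelated laws, and the data also contain $d$ Gaussian noise coordinates, where $d$ is much larger than the minority sample size $n_1$. We prove that every generator that commutes with rigid motions, however it is trained, acts on the features as a noisy mixup. Its random weights are independent of the features, have the same law in both classes, and can be read off the majority class by least squares. For bounded weights and noise the error is of order $\sqrt{n_1/d}$, which is sharp. It follows that the size of the bias transfers between any two skewed classes, while additive correction of the loss can be inconsistent. Inverting the mixup gives a consistent correction under conditions on the generator, with no relation assumed between the two feature laws.

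## 1 Introduction

When one class is rare, a classifier fitted to the raw data tends to neglect it. A standard remedy is to train a generator on the minority sample and add its output to the training set. Generators range from SMOTE (Chawla et al., 2002) and within-class mixup (Zhang et al., 2018) to adversarial networks and diffusion models. In fields such as genomics, the generator may see a hundred cases with many thousands of covariates each, and its output can be far from the minority distribution.

Existing theory treats this distortion in two ways. One line of work expresses the excess risk through a discrepancy between the synthetic and true laws, taken as an input (Xia and Klusowski, 2026; Ma and Zhang, 2026). A second line studies the discrepancy for a particular generator, usually SMOTE (Sakho et al., 2024; Ahmad et al., 2025). In high dimensions, Blagus and Lusa (2013) show that SMOTE preserves means and shrinks variances, and Maillard and Goldt (2026) analyze linear generative models. Hassanat et al. (2026) find empirically that a scalar recalibration often fails to remove the resulting harm.

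Lyu, Ma, Zhang and Zhang (2025) propose treating the generator as a black box. They train it on $n_1$ majority points, measure its loss bias against held-out majority data, and add this number to the synthetic minority loss. Their guarantee assumes that the two loss biases are uniformly close, which they verify in an idealized example with mirror-image Gaussian classes. This leaves open the question behind their method: *does the behavior of an arbitrary generator on the majority class determine its bias on an unrelated minority class?* We show that it does in a high-dimensional model. The paper makes three contributions.

**A description of all equivariant generators.** When $n_1\ll d$, the synthetic features are distributed approximately as $\sum_iW_iS_i+\sigma\zeta$. Here the $S_i$ are fresh features from the class, $\zeta$ is Gaussian, and $(W,\sigma)$ is independent of both, with a law that does not depend on the class. This is our main result, Theorem 3.1. It assumes no smoothness, stability or computational restriction on the generator.

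**What transfers and what does not.** If the majority features are skewed, the majority bias bounds the bias on every minority class, up to a constant factor and a vanishing error. The additive correction can nevertheless leave an excess risk of constant order, even for SMOTE.

**A correction that needs no transfer assumption.** We estimate the mixup operator on the majority class and invert it on the synthetic minority sample. We prove consistency for stable generators whose weights are nondegenerate. If all weights vanish, only the mean and covariance of the minority features survive.

Several ingredients are known. Reducing a rotation-invariant algorithm to the Gram matrix is classical (Ng, 2004; Warmuth and Vishwanathan, 2005). Our data model is a version of non-Gaussian component analysis (Blanchard et al., 2006), and Lemma 1 adapts second-moment arguments for its detection problem and related ones (Perry et al., 2018; Székely et al., 2024). Lemma 2 uses the decomposition of Bauerschmidt and Bodineau (2019). The new step is to control *all* linear combinations of the features simultaneously under their posterior law. This is needed because the generator chooses its weights after seeing the data.

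## 2 Methodology

We observe independent samples of sizes $n=n_1$ and $n_0\ge2n_1$ from laws $\mathcal P_1$ and $\mathcal P_0$ on $\mathbb R^N$. The classifier uses $k$ orthonormal linear features $S$ of $X$, with law $\mu_y$ in class $y$. With $\ell_f$ the cross-entropy loss, the target is the balanced risk
$$L^*(f)=\tfrac12\mu_1\ell_f(\cdot,1)+\tfrac12\mu_0\ell_f(\cdot,0).$$

A generator $\mathcal G$ is a randomized map from $n$ points of $\mathbb R^N$ to an exchangeable sequence $\tilde X_1,\tilde X_2,\dots$, with features $\tilde S_1,\tilde S_2,\dots$. We write $\mathbb P_y$ and $\mathbb E_y$ when it is trained on $n$ independent draws from $\mathcal P_y$. The norm $|\cdot|$ is Euclidean or Frobenius, and $\|\cdot\|$ is the operator norm of a matrix. We set $\|\varphi\|_{C^4}=\max_{0\le j\le4}\sup|\nabla^j\varphi|$.

### 2.1 Bias Correction with Mixing Weights

With $n_0-n_1$ synthetic minority points, the objectives of Lyu et al. (2025) are
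$$L^{\rm syn}(f)=\frac1{2n_0}\Big\{\sum_{\rm real}\ell_f(S_i,Y_i)+\sum_{\rm synthetic}\ell_f(\tilde S_j,1)\Big\},\qquad L^{\rm bc}(f)=L^{\rm syn}(f)+\frac{n_0-n_1}{2n_0}\widehat\Delta_0(f).\tag{2.1}$$
To compute $\widehat\Delta_0(f)$, one trains the generator on $n$ majority points. One then subtracts the average synthetic majority loss from the average held-out majority loss.

We extract a different object from such a run. Project a synthetic point on the affine span of the training points:
$$\tilde X=\sum_{i=1}^nW_iX_i+R,\qquad\sum_iW_i=1,\qquad R\perp E:=\operatorname{span}(X_i-X_1)_{i\le n}.\tag{2.2}$$
The weights may be negative, and they are almost surely unique in our model. Put $N'=N-n+1$ and $\sigma^2=|R|^2/N'$. The *mixup operator* of $\mathcal G$ is
$$\mathcal M\mu=\text{law of }\sum_{i=1}^nW_iS_i+\sigma\zeta.\tag{2.3}$$
Here $(W,\sigma)$ comes from a **majority** run, while $S_i\sim\mu$ and $\zeta\sim\mathcal N(0,I_k)$ are independent of it and of each other.

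For laws with characteristic functions $\phi_\mu$ and $\phi_{\mu'}$, let $\operatorname{dist}(\mu,\mu')^2=\mathbb E|\phi_\mu(\zeta)-\phi_{\mu'}(\zeta)|^2$. The following procedure is a form of indirect inference (Gouriéroux et al., 1993). All minima are assumed to be attained measurably.

**Algorithm 1 (Operator correction).**

*Input:* the majority sample, with empirical feature law $\hat\mu_0$; the empirical law $\tilde\mu_1$ of the synthetic minority features; the generator; a bound $B$; the class $\mathcal Q$ of Assumption 3.1; a classifier class $\mathcal F$.

1. Split the majority sample into $\lfloor n_0/n\rfloor$ blocks of size $n$. Train $\mathcal G$ on each block and draw one point.
2. Compute $(W,\sigma)$ for each block, and discard pairs with $|W|^2+\sigma^2>B$. Define $\widehat{\mathcal M}$ by (2.3), with $(W,\sigma)$ uniform on the remaining pairs.
3. Choose $\hat\mu_1\in\mathcal Q$ to minimize $\operatorname{dist}(\widehat{\mathcal M}\mu,\tilde\mu_1)$.

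*Output:* a minimizer $\hat f$ over $\mathcal F$ of $\frac12\hat\mu_1\ell_f(\cdot,1)+\frac12\hat\mu_0\ell_f(\cdot,0)$.

### 2.2 Applications

The operator $\mathcal M$ preserves the mean. It maps a covariance $\Sigma$ to $\mathbb E|W|^2\,\Sigma+\mathbb E\sigma^2I$ and multiplies third central moments by $\mathbb E\sum_iW_i^3$. For familiar generators, the limits as $n\to\infty$ and $n/d\to0$ are as follows.

| Generator | $\mathbb E\sum W_i^2$ | $\mathbb E\sum W_i^3$ | $\sigma$ |
|---|---|---|---|
| Bootstrap | $1$ | $1$ | $0$ |
| Gaussian perturbation at scale $h$ | $1$ | $1$ | $h$ |
| SMOTE | $2/3$ | $1/2$ | $0$ |
| SMOTE shrunk toward the centroid by a factor $\rho$ | $2\rho^2/3$ | $\rho^3/2$ | $0$ |
| Fitted Gaussian | $1$ | $0$ | $0$ |

Nothing below is specific to two classes. In a multi-class problem, one head class determines the operator for every tail class, using blocks whose size matches that tail class.

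## 3 Theoretical Properties

We first identify the synthetic distribution. We then compare the biases in the two classes, examine the additive correction, and analyze Algorithm 1.

The data model has three parts: features that carry the label, arbitrary shared structure, and noise.

**Assumption 3.1 (Features in high-dimensional noise).** In some orthonormal basis, $X=(S,V,Z)\in\mathbb R^k\times\mathbb R^q\times\mathbb R^d$, with $q\ge0$ and $2\le n\le d$. Within each class the three blocks are independent, $Z\sim\mathcal N(0,I_d)$, and $V$ has an arbitrary law common to both classes. Both $\mu_0$ and $\mu_1$ belong to the class $\mathcal Q$ of laws of $\xi+\Gamma^{1/2}\zeta$, where $|\xi|\le M$, $0\preceq\Gamma\preceq I_k$, and $\zeta\sim\mathcal N(0,I_k)$ is independent of $\xi$.

This covers bounded features, including discrete ones, and Gaussian location mixtures. No relation between $\mu_0$ and $\mu_1$ is imposed. A loss that also involves finitely many fixed directions of $Z$ is covered by moving them into $S$.

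We next require that the generator have no preferred coordinate system.

**Assumption 3.2 (Equivariance).** Applying a map $x\mapsto Ox+b$, with $O$ orthogonal, to all training points transforms the law of the synthetic sequence by the same map.

Every generator in the table satisfies this. So do neural generators trained on centered data by stochastic gradient descent with a rotation-invariant objective, when the input and output layers are fully connected and initialized isotropically.

Fix $B\ge1$ and define
$$\mathcal B=\{|W|^2+\sigma^2\le B\},\qquad\varepsilon_n=\sqrt{n/d}+\mathbb P_0(\mathcal B^c).$$
The second term is mild. If $n\le d/2$ and the Gram matrix of the $Z_i$ is at least $(d/2)I$, then $|W|^2+\sigma^2\le1+2|\tilde X-\bar X|^2/d$.

For $r$ synthetic points from one fit, collect their weights as the columns of $\mathbf W\in\mathbb R^{n\times r}$. Put $\Omega_{jl}=\langle R_j,R_l\rangle/N'$, and let $\tilde{\mathbf S}\in\mathbb R^{r\times k}$ hold their features.

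**Theorem 3.1 (Every equivariant generator is a mixup).** *Suppose Assumptions 3.1 and 3.2 hold, and let $y\in\{0,1\}$. Let $(\mathbf W,\Omega)$ come from a majority run. Let $\mathbf S'\in\mathbb R^{n\times k}$ have i.i.d. rows from $\mu_y$, and let $\boldsymbol\zeta\in\mathbb R^{r\times k}$ be standard Gaussian, the three being independent. Then for every $\varphi$,*
$$\Big|\mathbb E_y\varphi(\tilde{\mathbf S})-\mathbb E\varphi\big(\mathbf W^\top\mathbf S'+\Omega^{1/2}\boldsymbol\zeta\big)\Big|\le C\|\varphi\|_{C^4}\,\varepsilon_n,$$
*where $C$ depends only on $k,r,M,B$.*

With $r=1$, the expected loss bias in class $y$ equals $(\mu_y-\mathcal M\mu_y)\ell_f(\cdot,y)$ up to $O(\varepsilon_n)$. Thus the object shared by the classes is the operator $\mathcal M$. The case $r>1$ describes the dependence among points from a single fit.

The generator is not blind to the features. Each of the $n^2$ Gram entries can have correlation of order $d^{-1/2}$ with $\langle S_i,S_j\rangle$, so the total information can be large once $n\gg\sqrt d$. The theorem says that no choice of bounded weights can exploit it while $n\ll d$.

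For randomly oriented features, rotation equivariance is not needed. Let $\mathcal G$ commute with translations, let $O$ be Haar distributed, and let $V_i'$ be any independent background with a law common to both classes. Then $(x_i)\mapsto O^\top\mathcal G((Ox_i+V_i'))$ satisfies Assumption 3.2, so the theorem applies to it.

**Proposition 3.1 (Sharpness).** *There is $c>0$ such that, for $2\le n\le cd$, some instance with $k=r=1$, $B=2$ and $\mathbb P_0(\mathcal B^c)=0$ has $|\mathbb E_1\cos\tilde S-(\mathcal M\mu_1)\cos|\ge c\sqrt{n/d}$.*

We now compare the sizes of the two biases,
$$\|\Delta_y\|=\sup_{\|\varphi\|_{C^4}\le1}|\mu_y\varphi-\mathbb E_y\varphi(\tilde S)|.$$
Let $i^*$ index the largest weight and put $\tau=|W-e_{i^*}|^2+\sigma^2$. Define
$$\bar\tau=\mathbb E_0(\tau\wedge1),\qquad b_{\mathcal G}=\bar\tau+\big|\mathbb E_0[(W_{i^*}-1)1\{\tau\le1\}]\big|.$$
Both vanish for the bootstrap, while SMOTE has $\bar\tau=1/6$. Call a law *skewed* if some linear projection has a nonzero third central moment.

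**Theorem 3.2 (The size of the bias transfers).** *Under Assumptions 3.1 and 3.2, $\|\Delta_y\|\le C(b_{\mathcal G}+\varepsilon_n)$. If $\mu_y$ is skewed, then also $b_{\mathcal G}\le C'(\|\Delta_y\|+\varepsilon_n)$, where $C'$ depends only on $k,M,B,\mu_y$. In particular, if the majority is skewed, then*
$$\|\Delta_1\|\le C''(\|\Delta_0\|+\varepsilon_n),$$
*with one constant for all equivariant generators and all $\mu_1\in\mathcal Q$.*

A generator can therefore be certified for every minority class on the majority class alone. Some condition on $\mu_0$ is needed, since the fitted Gaussian is asymptotically unbiased on a Gaussian majority but not on other laws.

Biases of similar size need not cancel in (2.1). One skewed covariate that is unrelated to the label is enough to prevent it.

**Proposition 3.2 (Additive correction can be inconsistent).** *Suppose Assumptions 3.1 and 3.2 hold and $S=(S^a,S^b)$. Let $S^a\in\mathbb R$ be skewed, independent of $S^b$, and identically distributed in both classes. There is a bounded smooth $\psi$, depending only on the law of $S^a$, with the following property. For any $g$ with $\|g\|_{C^4}<\infty$, let $f_\theta$ have logit $g(s^b)+\theta\psi(s^a)$, $|\theta|\le1$. If $\hat\theta$ minimizes either $L^{\rm syn}$ or $L^{\rm bc}$, then*
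$$\mathbb EL^*(f_{\hat\theta})-\min_\theta L^*(f_\theta)\ge c\,(\bar\tau-C\varepsilon_n)_+^2,$$
*with constants that do not depend on the generator, the sample sizes or $d$.*

The proof shows that the correction term pushes $\hat\theta$ in the same direction as the original bias.

Algorithm 1 avoids this problem. It removes only systematic error, so we require the random error of the generator to vanish.

**Assumption 3.3 (Stability).** For each $\varphi$ with $\|\varphi\|_{C^4}<\infty$, $\operatorname{Var}(\tilde\mu_1\varphi)\to0$.

Theorem 3.1 with $r=2$ expresses this condition through the majority weights. For SMOTE with a growing synthetic sample, it suffices that two synthetic majority points share a parent with vanishing probability. The condition holds for every generator if $\tilde\mu_1$ averages a growing number of fits on disjoint minority blocks, with $n$ then denoting the block size.

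**Theorem 3.3 (Correction without a transfer assumption).** *Consider a sequence of problems satisfying Assumptions 3.1–3.3, with $k,M,B$ fixed, $\varepsilon_n\to0$ and $n_0/n\to\infty$.*

*(i) Suppose that*
$$\liminf\Big|\mathbb E_0\Big[1_{\mathcal B}\sum_iW_i^j\Big]\Big|>0\quad\text{for every integer }j\ge2.\tag{3.1}$$
*Then $\operatorname{dist}(\hat\mu_1,\mu_1)\to0$ in probability. If the losses over $\mathcal F$ are uniformly bounded and uniformly Lipschitz, then $L^*(\hat f)-\inf_{\mathcal F}L^*\to0$ in probability.*

*(ii) Suppose instead that $\max_i|W_i|\to0$ in $\mathbb P_0$-probability. If $\mu_1'$ also satisfies the assumptions and has the same mean and covariance as $\mu_1$, then $\operatorname{dist}(\tilde\mu_1,\tilde\mu_1')\to0$ in probability.*

For nonnegative weights, (3.1) is equivalent to $\liminf\mathbb E_0\max_iW_i>0$, so the two cases are exhaustive along subsequences. In case (ii), no equicontinuous sequence of functions of $\tilde\mu_1$ can recover all minority laws. Which case holds is determined by the majority run.

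Finally, the same principle holds for local generators in fixed dimension, by a standard nearest-neighbor expansion (see Biau and Devroye, 2015). Call a generator *local* if it outputs $X_I+\varrho Y$. Here $X_I$ is a uniformly chosen training point and $\varrho$ is the distance to its $K$th neighbor. The vector $Y$ is bounded and is drawn from a fixed orthogonally equivariant kernel, given the $K$ neighbor offsets divided by $\varrho$. SMOTE is an example.

**Proposition 3.3 (Fixed dimension).** *Fix $N$ and $K$. Each local generator has a constant $c_{\mathcal G}$ such that, for every positive $C^2$ class density $g$ on the torus $\mathbb T^N$ and every $\varphi\in C^3$,*
$$\mathbb E\varphi(\tilde X)-\int\varphi g=c_{\mathcal G}\,n^{-2/N}\int g^{-2/N}\nabla g\cdot\nabla\varphi+O(n^{-3/N}).$$

Here the classes share the single number $c_{\mathcal G}$.

## 4 Discussion

The idea of Lyu et al. (2025), that the majority class reveals the bias of a black-box generator, is correct in high dimensions without any similarity between the feature laws. What it reveals is an operator, which must be inverted on the synthetic minority distribution. In this regime our results address the three directions they list: a distribution-level description of the bias, a criterion for when correction can work, and an extension to many classes.

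The results have limitations. (i) The Gaussian noise block is used essentially, $k$ is fixed, and the generator is trained on one class at a time. (ii) Theorem 3.3 gives no rate or efficient implementation. It contains Gaussian deconvolution as a special case, so convergence can be slow. (iii) We do not claim that Algorithm 1 beats reweighting, which is simpler when the real minority features are available. Algorithm 1 uses only synthetic minority data, as (2.1) effectively does when $n_0/n_1\to\infty$. (iv) By Proposition 3.1, the regime $n_1\asymp d$ needs a different description, which remains open.

## A Proofs of Main Results

### A.1 Proof of Theorem 3.1

Put $\delta=\sqrt{n/d}$. We may assume that $\|\varphi\|_{C^4}\le1$ and that $\delta$ is below a small constant. The law of $(\mathbf W,\Omega)$ is unchanged by translating the data, and each column of $\mathbf W$ sums to one. We may therefore center both feature laws, doubling $M$.

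Let $\mu$ be either centered law. Let $\mathbf S,\mathbf V,\mathbf Z$ have the training blocks as rows, and put $G=\mathbf S\mathbf S^\top+\mathbf Z\mathbf Z^\top$. We prove three lemmas about $\mathbf S$ given $G$.

**Lemma 1.** *The law of $G$ is within $C\delta$ in total variation of the standard Wishart law with $d+k$ degrees of freedom. Moreover, $\mathbb E\big|\mathbb E[\mathbf S\mid G]\big|\le C\delta$.*

*Proof.* First let $\Gamma\succ0$, so that $\mu$ has a density $h$ with respect to $\mathcal N(0,I_k)$. Rotate the rows of $(\mathbf S,\mathbf Z)$ by a common Haar matrix to obtain $\mathbf Y$. Then $G=\mathbf Y\mathbf Y^\top$ and $\mathbf S=\mathbf YU$, with $U$ a uniform $k$-frame in $\mathbb R^{d+k}$. With respect to the standard Gaussian law $\gamma$, the matrix $\mathbf Y$ has density $\Lambda=\mathbb E_U\prod_ih(U^\top Y_i)$.

Let $\rho=U^\top U'$ for an independent copy $U'$, and let $D=\det(I-\rho^\top\rho)$. Let $m_\rho(s,s')$ be the density of two standard Gaussian $k$-vectors with cross-covariance $\rho$, relative to an independent pair. Define
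$$\kappa(\rho)=\iint m_\rho\,d\mu\,d\mu,\qquad\kappa_1(\rho)=\iint\langle s,s'\rangle m_\rho\,d\mu\,d\mu.$$
Expanding the squares gives
$$\mathbb E_\gamma\Lambda^2=\mathbb E\kappa(\rho)^n,\qquad\mathbb E_\gamma\big|\Lambda\,\mathbb E[\mathbf S\mid\mathbf Y]\big|^2=n\,\mathbb E[\kappa_1(\rho)\kappa(\rho)^{n-1}].\tag{A.1}$$

The joint covariance of the Gaussian pair is at most $2I$, so $m_\rho\le D^{-1/2}e^{(|s|^2+|s'|^2)/4}$. Since $\Gamma\preceq I$, this gives $\kappa+|\kappa_1|\le CD^{-1/2}$. On $\|\rho\|\le1/4$, differentiation under the integral bounds the first three derivatives of $\kappa$ and $\kappa_1$. Centering gives $\kappa(0)=1$, $\nabla\kappa(0)=0$ and $\kappa_1(0)=0$. Using $D\le e^{-\|\rho\|^2}$, we conclude that for all $\|\rho\|<1$,
$$\kappa(\rho)\le D^{-C},\qquad|\kappa(\rho)-\kappa(-\rho)|\le C\|\rho\|^3D^{-C},$$
$$|\kappa_1(\rho)|\le C\|\rho\|D^{-C},\qquad|\kappa_1(\rho)+\kappa_1(-\rho)|\le C\|\rho\|^2D^{-C}.$$

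The variable $D$ has Wilks' distribution: it is a product of independent $\mathrm{Beta}((d+1-j)/2,k/2)$ variables, $1\le j\le k$ (Muirhead, 1982). Hence $\mathbb ED^{-t}\le e^{Ct/d}$ for $0\le t\le d/8$. It follows that $\mathbb E_\gamma(\Lambda-1)^2\le C\delta^2$, which proves the first claim.

For the second claim, $\rho$ and $-\rho$ have the same law, and $\mathbb E\|\rho\|^8\le Cd^{-4}$. Symmetrizing and applying Cauchy–Schwarz,
$$\mathbb E[\kappa_1\kappa^{n-1}]\le C\,\mathbb E\big[(\|\rho\|^2+n\|\rho\|^4)D^{-Cn}\big]\le C/d.$$
By Jensen's inequality and (A.1), $\mathbb E|\mathbb E[\mathbf S\mid G]|\le\mathbb E_\gamma|\Lambda\,\mathbb E[\mathbf S\mid\mathbf Y]|\le C\delta$.

For singular $\Gamma$, use $(1-t)\Gamma+tI$ and let $t\downarrow0$. Given $\mathbf S=s$, the density of $G$ is a translate of a Wishart density and is $L^1$-continuous in $s$. So the marginal density of $G$, and its product with $\mathbb E[\mathbf S\mid G]$, converge in $L^1$. Both bounds are uniform in $t$ and pass to the limit. ∎

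**Lemma 2.** *Let $J$ be a symmetric operator on $\mathbb R^{n\times k}$ with $\|J\|\le\alpha$, where $\alpha>0$ is below a small constant. Let $\nu\propto e^{\langle s,Js\rangle/2}\mu^{\otimes n}$.*

*(a) We have $\mathbb E_\nu|\mathbf S|^2\le Cn$ and $\|\operatorname{Cov}_\nu\mathbf S\|\le C$. For symmetric $A$, $\operatorname{Var}_\nu\langle\mathbf S,A\mathbf S\rangle\le Cn\|A\|^2$.*

*(b) If $w\in\mathbb R^{n\times r}$ and $|w|^2\le rB$, then $\big|\int\varphi(w^\top s)\,(\nu-\mu^{\otimes n})(ds)\big|\le C(\alpha+|\mathbb E_\nu\mathbf S|)$.*

*Proof.* Put $K=J+2\alpha I$, so that $\alpha I\preceq K\preceq3\alpha I$. Given $\mathbf S\sim\nu$, draw $H\sim\mathcal N(K\mathbf S,K)$. The joint law is proportional to
$$\exp\{-\alpha|s|^2+\langle h,s\rangle-\tfrac12\langle h,K^{-1}h\rangle\}\,\mu^{\otimes n}(ds)\,dh.$$
Given $H$, the rows $S_i$ are therefore independent with laws $\mu^{H_i}$, where $\mu^u\propto e^{\langle u,s\rangle-\alpha|s|^2}\mu$.

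This tilt reweights $\xi$ and turns $\mathcal N(\xi,\Gamma)$ into
$$\mathcal N\big((I+2\alpha\Gamma)^{-1}(\xi+\Gamma u),\ (I+2\alpha\Gamma)^{-1}\Gamma\big).$$
So each central moment of $\mu^u$ is bounded uniformly in $u$. The mean $a(u)$ of $\mu^u$ has bounded first and second derivatives, and $|a(0)|\le C$.

The negative log-density of $H$ thus has Hessian at least $(1/(3\alpha)-C)I\succeq I/(4\alpha)$. For such a density, the inequality of Brascamp and Lieb (1976) gives
$$\operatorname{Var}F(H)\le4\alpha\,\mathbb E|\nabla F(H)|^2.\tag{A.2}$$

(a) We have $\mathbb E|\mathbf S|^2\le C(n+\mathbb E|H|^2)$ and $\mathbb E|H|^2\le9\alpha^2\mathbb E|\mathbf S|^2+3\alpha nk$, with all terms finite. This proves the first bound.

For a polynomial $f$, the gradient of $h\mapsto\mathbb E[f\mid H=h]$ is $\operatorname{Cov}(f,\mathbf S\mid H=h)$. Its squared norm is at most $C\operatorname{Var}(f\mid H=h)$. By (A.2), $\operatorname{Var}_\nu f\le2\,\mathbb E\operatorname{Var}(f\mid H)$. Taking $f$ linear proves the second bound. For $f=\langle\mathbf S,A\mathbf S\rangle$, conditional independence gives $\operatorname{Var}(f\mid H)\le C(|A|^2+|A\,\mathbb E[\mathbf S\mid H]|^2)$, which proves the third.

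(b) Let $\bar s=\mathbb E_\nu\mathbf S$. We may assume $|\bar s|\le1$. Let $w_i\in\mathbb R^r$ be the rows of $w$, put $\lambda_i=|w_i|^2$, and define
$$T_{i,u}\phi(x)=\int\phi\big(x+w_i(s-a(u))^\top\big)\,\mu^u(ds).$$
Since $s-a(u)$ is centered, $T_{i,u}\phi(x)-\phi(x)$ is the integral of the remainder $\phi(x+z)-\phi(x)-\langle\nabla\phi(x),z\rangle$ at $z=w_i(s-a(u))^\top$. For $j=0,1,2$, the $j$th derivative of this remainder in $z$ is at most $C|z|^{2-j}\sup|\nabla^2\phi|$. A derivative in $u$ falls either on $a(u)$ or on $\mu^u$, where it produces a factor $s-a(u)$. Hence
$$\sup|\nabla_u^jT_{i,u}\phi|\le C\lambda_i\sup|\nabla^2\phi|,\qquad j=1,2.\tag{A.3}$$

The operators $T_{i,u}$ contract the supremum norm and commute with each other and with $\nabla_x$. Put $\Phi(x,h)=(\prod_iT_{i,h_i})\varphi(x)$. Its first two derivatives in $x$ are bounded, and (A.3) gives
$$|\nabla_{h_i}\Phi|+|\nabla^2_{h_i}\Phi|+|\nabla_x\nabla_{h_i}\Phi|\le C\lambda_i,\qquad|\nabla_{h_i}\nabla_{h_j}\Phi|\le C\lambda_i\lambda_j\quad(i\ne j).$$

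Let $F=\sum_iw_ia(H_i)^\top$, so that $\mathbb E_\nu\varphi(w^\top\mathbf S)=\mathbb E\Phi(F,H)$. Taylor's formula at $(0,0)$, with Cauchy–Schwarz and $\sum_i\lambda_i\le rB$, gives
$$|\mathbb E\Phi(F,H)-\Phi(0,0)|\le C\Big\{|\mathbb EF|+\mathbb E|F|^2+\sum_i\lambda_i\big(|\mathbb EH_i|+\mathbb E|H_i|^2\big)\Big\}.$$
Here $\mathbb EF=w^\top\bar s$ and $\mathbb EH=K\bar s$. By (A.2), each coordinate of $F$ and of $H$ has variance at most $C\alpha$. The right side is thus at most $C(\alpha+|\bar s|)$.

Finally, regard $T_{i,0}$ as a function of $\alpha$. At $\alpha=0$ it averages over $w_iS_i^\top$ with $S_i\sim\mu$. Its derivative in $\alpha$ obeys the bound (A.3) by the same argument, because the moments of $\mu^u$ at $u=0$ are bounded. Replacing the factors one at a time gives $|\Phi(0,0)-\int\varphi(w^\top s)\mu^{\otimes n}(ds)|\le C\alpha$. ∎

**Lemma 3.** *Let $\pi_G$ be the law of $\mathbf S$ given $G$, and put $\eta(G)=\delta+\|G/d-I\|+|\mathbb E[\mathbf S\mid G]|$. Then $\mathbb E\eta(G)\le C\delta$, and almost surely*
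$$\sup_{|w|^2\le rB,\ \|\varphi\|_{C^4}\le1}\Big|\int\varphi(w^\top s)\,(\pi_G-\mu^{\otimes n})(ds)\Big|\le C\eta(G).$$

*Proof.* The first claim follows from Lemma 1, from $\mathbb E|\mathbf S|^2\le Cn$, and from the standard bound $\mathbb E\|\mathbf Z\mathbf Z^\top/d-I\|\le C\delta$ (Vershynin, 2018, Theorem 4.6.1). For the second, we may assume that $\eta(G)$ is below a small constant.

Put $\beta=(d-n-1)/2$ and $Q(s)=s^\top G^{-1}s$. The density of $\mathbf Z\mathbf Z^\top$ at $A\succ0$ is proportional to $(\det A)^\beta e^{-\operatorname{tr}A/2}$. Taking $A=G-ss^\top$ yields
$$\pi_G(ds)\propto\det(I-Q(s))^\beta\,1\{Q(s)\prec I\}\,e^{|s|^2/2}\,\mu^{\otimes n}(ds).$$
We linearize the log-determinant. For $0\preceq Q_0\preceq\delta I_k$, let
$$\nu_{Q_0}(ds)\propto\exp\big\{\tfrac12|s|^2-\beta\operatorname{tr}[(I-Q_0)^{-1}Q(s)]\big\}\mu^{\otimes n}(ds).$$
This is the measure of Lemma 2 with $Js=s-2\beta G^{-1}s(I-Q_0)^{-1}$, and $\|J\|\le C\eta(G)$.

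By Lemma 2(a), the matrix $\int Q\,d\nu_{Q_0}$ is positive semidefinite with trace at most $C\delta^2\le\delta$. It is continuous in $Q_0$. Brouwer's theorem gives a $Q_0$ for which it equals $Q_0$. Write $\nu$ for the corresponding measure. The entries of $Q$ are quadratic forms of operator norm at most $2/d$, so $\int|Q-Q_0|^2d\nu\le Cn/d^2$.

Now $\pi_G\propto\omega\nu$, where
$$\omega=1\{Q\prec I\}\exp\Big\{\beta\Big(\log\frac{\det(I-Q)}{\det(I-Q_0)}+\operatorname{tr}[(I-Q_0)^{-1}(Q-Q_0)]\Big)\Big\}.$$
Concavity of $\log\det$ gives $0\le\omega\le1$. Also $1-\omega\le Cd|Q-Q_0|^2$, by Taylor's formula if $|Q-Q_0|\le1/4$ and trivially otherwise. Hence $\int\omega\,d\nu\ge1-C\delta^2$, and
$$\chi^2(\pi_G\,\|\,\nu)\le\Big(\int\omega\,d\nu\Big)^{-1}-1\le C\delta^2.$$
So $\pi_G$ and $\nu$ are within $C\delta$ in total variation. Since $\|\operatorname{Cov}_\nu\mathbf S\|\le C$, Cauchy–Schwarz also gives $|\mathbb E_\nu\mathbf S-\mathbb E[\mathbf S\mid G]|\le C\delta$. Lemma 2(b) finishes the proof. ∎

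We now prove the theorem in three steps.

*The weights.* Two training sets with the same Gram matrix differ by an orthogonal map. By equivariance, the law of $(\mathbf W,\Omega)$ given the data depends only on $G+\mathbf V\mathbf V^\top$. The matrix $\mathbf V$ is independent of $(\mathbf S,G)$ and has the same law in both classes. Thus $(\mathbf W,\Omega)$ is conditionally independent of $\mathbf S$ given $G$, and its conditional law is the same in both classes.

By Lemma 1, its laws under $\mathbb P_0$ and $\mathbb P_1$ are within $C\delta$ in total variation. Let $\mathcal B_r$ be the event that $\mathcal B$ holds for all $r$ points. Then $\mathbb P_y(\mathcal B_r^c)\le C\varepsilon_n$.

*The residuals.* Apply equivariance to the isometries that fix the training points. Given the data and $(\mathbf W,\Omega)$, the matrix $(R_1,\dots,R_r)$ is then distributed as $\sqrt{N'}\,\Theta\,\Omega^{1/2}$, where $\Theta$ is a uniform $r$-frame in $E^\perp$.

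Write $\Theta=\Xi(\Xi^\top\Xi)^{-1/2}$, where $\Xi$ has independent standard Gaussian columns in $E^\perp$. Let $U\in\mathbb R^{N\times k}$ be the feature frame. Since $\Theta$ is independent of $\Xi^\top\Xi$,
$$\mathbb E\big|U^\top(\sqrt{N'}\Theta-\Xi)\big|\le\mathbb E|U^\top\Theta|\cdot\mathbb E\big\|\sqrt{N'}I-(\Xi^\top\Xi)^{1/2}\big\|\le C/\sqrt{N'}\le C\delta.$$
The columns of $U^\top\Xi$ have covariance $I-U^\top\Pi_EU$, where $\Pi_E$ is the projection on $E$. As $E$ lies in the span of the data,
$$U^\top\Pi_EU\preceq\mathbf S^\top(G+\mathbf V\mathbf V^\top)^{-1}\mathbf S\preceq\mathbf S^\top(\mathbf Z\mathbf Z^\top)^{-1}\mathbf S.$$
The last matrix has expected trace $\mathbb E|\mathbf S|^2/(d-n-1)\le C\delta^2$. With $\varphi_\Omega(x)=\mathbb E_{\boldsymbol\zeta}\varphi(x+\Omega^{1/2}\boldsymbol\zeta)$, we obtain
$$\mathbb E_y\varphi(\tilde{\mathbf S})=\mathbb E_y\big[1_{\mathcal B_r}\varphi_\Omega(\mathbf W^\top\mathbf S)\big]+O(\varepsilon_n).$$

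*The features.* Given $(G,\mathbf W,\Omega)$, the matrix $\mathbf S$ has law $\pi_G$, and $\|\varphi_\Omega\|_{C^4}\le1$. Lemma 3 therefore replaces $\mathbf S$ by the independent copy $\mathbf S'$ at a cost $C\delta$. What remains is the expectation of a bounded function of $(\mathbf W,\Omega)$. Passing to its majority law and dropping the indicator costs $C\varepsilon_n$. ∎

### A.2 Proof of Proposition 3.1

Take $q=0$, let $\mu_0$ be the point mass at zero, and let $\mu_1=\mathcal N(0,1)$. Put $m=(n-1)d$. Let $A$ be the event that $\sum_i|X_i-\bar X|^2$ exceeds the median of $\chi^2_m$. The generator outputs $\bar X+1_A\sqrt{N'}\,\Theta$, with $\Theta$ a uniform unit vector in $E^\perp$. It is equivariant, with $W_i=1/n$ and $\sigma=1_A$.

We have $\mathbb P_0(A)=1/2$. In class 1 the statistic gains an independent $\chi^2_{n-1}$ term, which exceeds $(n-1)/2$ with probability at least $c$. The $\chi_m^2$ density is at least $c/\sqrt m$ within $\sqrt m/2$ of its median. Hence $\mathbb P_1(A)\ge1/2+c\delta$.

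A coordinate of $\sqrt{N'}\Theta$ in $E^\perp$ is within $C/N'$ of $\mathcal N(0,1)$ in total variation (Diaconis and Freedman, 1987). In class 1, $\mathbb E|\Pi_EU|^2\le\delta^2$, and $\bar S\sim\mathcal N(0,1/n)$ is independent of the centered data. Therefore
$$\mathbb E_1\cos\tilde S=e^{-1/(2n)}\{1-(1-e^{-1/2})\mathbb P_1(A)\}+O(\delta^2).$$
The value of $(\mathcal M\mu_1)\cos$ is the same main term with $\mathbb P_0(A)$ in place of $\mathbb P_1(A)$. The two differ by at least $c\delta-C\delta^2$. ∎

### A.3 Proof of Theorem 3.2

Let $\mu$ be centered, fix $(w,\sigma)$, and write $Y=\sum_iw_iS_i+\sigma\zeta=S_{i^*}+D$. Rosenthal's inequality gives $\mathbb E|D|^{2j}\le C_j\tau^j$. Also $\mathbb E[D\mid S_{i^*}]=(w_{i^*}-1)S_{i^*}$. Taylor's formula gives
$$\Big|\mathbb E\phi(Y)-\mu\phi-(w_{i^*}-1)\mathbb E\langle S,\nabla\phi(S)\rangle\Big|\le\mathbb E\Big[|D|^2\sup_{|s|\le|S_{i^*}|+|D|}|\nabla^2\phi(s)|\Big].\tag{A.4}$$
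Use this on $\{\tau\le1\}$ and boundedness elsewhere. Together with Theorem 3.1, this proves $\|\Delta_y\|\le C(b_{\mathcal G}+\varepsilon_n)$. The converse rests on one test function that works for all weights.

**Lemma 4.** *Let $S$ be real and centered, with all moments finite and $\mathbb ES^3\ne0$. There is a smooth $\psi$, constant outside a compact set, such that $\mathbb E\psi(S)=0$, $\mathbb E\psi(S)^2>0$, and $\mathbb E\psi(Y)\ge c(\tau\wedge1)$ for all $n,w,\sigma$.*

*Proof.* Rescale $S$ and $\sigma$ so that $\mathbb ES^2=1$, which changes $\tau$ by a bounded factor. Write $m_j=\mathbb ES^j$, $p_j=\sum_iw_i^j$ and $t=p_2+\sigma^2$. Then
$$\mathbb EY^2=t,\qquad\mathbb EY^3=m_3p_3,\qquad\mathbb EY^4=m_4p_4+3(t^2-p_4).$$
Let $x$ be a weight of largest absolute value and put $u=t-x^2$. Then $t^2-p_4\ge tu$ and $\tau\le(1-x)^2+u$.

For $P_1(s)=s^2-2s^3/m_3+s^4/m_4$,
$$\mathbb EP_1(Y)=\sum_iw_i^2(1-w_i)^2+\sigma^2+\frac3{m_4}(t^2-p_4)\ge c_0\{x^2(1-x)^2+u\}.$$
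To obtain the term $u$, use the first two summands if $t\le1/4$ and the last one otherwise. For $P_2(s)=1-2s^2+s^4/m_4$, we have $\mathbb EP_2(Y)\ge(1-x^2)^2-2u$. So for $A\ge3/c_0$, the quartic $P=AP_1+P_2$ satisfies
$$\mathbb EP(S)=0,\qquad\mathbb EP(Y)\ge(1-x)^2\{3x^2+(1+x)^2\}+u\ge\tau/2.$$
The event $\{Sm_3<0\}$ has positive probability, and $P_1(S)>0$ on it. We can therefore choose $A$ with $\mathbb EP(S)^2>0$.

It remains to truncate $P$. Let $\vartheta$ be smooth and nondecreasing, with $\vartheta(z)=z$ for $z\le1$ and $\vartheta$ constant for $z\ge2$. For $L\ge1$, put $P_L=L\vartheta(P/L)$ and $e_L=P-P_L$. The function $e_L$ vanishes on $\{P\le L\}$. It and its first two derivatives are bounded by $C(1+s^4)$, uniformly in $L$.

Fix $\chi\in C_c^\infty$ with $\mathbb E[S\chi'(S)]=1$, and set
$$\psi=P_L+\mathbb E[Se_L'(S)]\,\chi-c_L,$$
where $c_L$ makes $\mathbb E\psi(S)=0$. As $L\to\infty$, $\psi-P_L\to0$ uniformly and $\mathbb E\psi(S)^2\to\mathbb EP(S)^2$.

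Since $\mathbb EY^4\le Ct^2$, the Paley–Zygmund inequality gives $\mathbb P(Y^2\ge t/2)\ge c$. Moreover $\sqrt t\ge\sqrt\tau-1$, $P_L\ge P\wedge L$, and $P(s)\to\infty$ as $|s|\to\infty$. So there is $\tau_0$ such that $\mathbb E\psi(Y)\ge1$ for all $\tau\ge\tau_0$ and all large $L$.

For $\tau\le\tau_0$, apply (A.4) to $P-\psi$. The linear term vanishes by construction. By Cauchy–Schwarz, the right side is $o(1)\tau$ as $L\to\infty$, uniformly over $\tau\le\tau_0$. Hence $\mathbb E\psi(Y)\ge\tau/4$ for large $L$. ∎

Apply Theorem 3.1 to $\psi$ composed with a centered skewed projection of $\mu_y$. This gives $\bar\tau\le C(\|\Delta_y\|+\varepsilon_n)$. Apply it next to $\chi$ composed with the same projection, and use (A.4). This bounds the second term of $b_{\mathcal G}$ by $C(\|\Delta_y\|+\varepsilon_n+\bar\tau)$. ∎

### A.4 Proof of Proposition 3.2

Take $\psi$ from Lemma 4, shifted by the mean of $S^a$. At $\theta=0$, the derivative of the loss is $-(1-f_0)\psi$ for label 1 and $f_0\psi$ for label 0. Both have mean zero on real data. Since $\mathbb E\psi(S^a)^2>0$ and the logits are bounded, $L^*(f_\theta)-L^*(f_0)\ge c\theta^2$.

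Put $A_1=\mathbb E_1[((1-f_0)\psi)(\tilde S)]$ and $A_0=\mathbb E_0[(f_0\psi)(\tilde S)]$. In the mixup (2.3), the two feature blocks are independent given $(W,\sigma)$. Both $f_0$ and $1-f_0$ are bounded below. Lemma 4 and Theorem 3.1 thus give $A_y\ge c\bar\tau-C\varepsilon_n$ for $y=0,1$.

With $\lambda=(n_0-n_1)/(2n_0)\ge1/4$,
$$\mathbb E\,\partial_\theta L^{\rm syn}|_{\theta=0}=-\lambda A_1,\qquad\mathbb E\,\partial_\theta L^{\rm bc}|_{\theta=0}=-\lambda(A_1+A_0).$$
Either objective $L$ has bounded first and second derivatives in $\theta$. Its minimizer is a stationary point or an endpoint, so $|\hat\theta|\ge c|L'(0)|$. Jensen's inequality completes the proof. ∎

### A.5 Proof of Theorem 3.3

Apply Theorem 3.1 and Assumption 3.3 to sines and cosines. By dominated convergence,
$$\mathbb E\operatorname{dist}(\tilde\mu_1,\mathcal M\mu_1)^2\to0.\tag{A.5}$$

(i) The majority blocks are independent, their number diverges, and the discarded fraction vanishes in probability. Hence $\operatorname{dist}(\widehat{\mathcal M}\mu_1,\mathcal M\mu_1)\to0$ in probability. Likewise, for each $j\ge2$, the retained average $\hat p_j$ of $\sum_iW_i^j$ differs from the expectation in (3.1) by $o_P(1)$. Also $\hat p_1=1$. By the definition of $\hat\mu_1$,
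$$\operatorname{dist}(\widehat{\mathcal M}\hat\mu_1,\widehat{\mathcal M}\mu_1)\le2\operatorname{dist}(\widehat{\mathcal M}\mu_1,\tilde\mu_1)=o_P(1).$$
Every subsequence has a further subsequence on which these countably many limits hold almost surely. Fix such an outcome. The class $\mathcal Q$ is weakly compact, so it suffices to show that each limit point $(\mu,\mu')$ of $(\hat\mu_1,\mu_1)$ has $\mu=\mu'$.

The laws $\widehat{\mathcal M}\hat\mu_1$ and $\widehat{\mathcal M}\mu_1$ are uniformly sub-Gaussian with bounded means. So the differences of their moments tend to zero. Project on a unit vector, and let $\kappa_j$ be the cumulants of the input law. Given $(W,\sigma)$, the $j$th cumulant of the mixup is $\kappa_j\sum_iW_i^j+\sigma^21\{j=2\}$.

The $j$th moment of the output is therefore $\hat p_j\kappa_j$ plus a polynomial in $\kappa_1,\dots,\kappa_{j-1}$. The coefficients of this polynomial are bounded and depend only on $\widehat{\mathcal M}$. Since $\liminf|\hat p_j|>0$, induction on $j$ shows that $\mu$ and $\mu'$ have the same cumulants in every direction. Being sub-Gaussian, they are equal.

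On the compact set $\mathcal Q$, the metric $\operatorname{dist}$ is uniformly equivalent to the bounded-Lipschitz metric. The bounded-Lipschitz distance between $\hat\mu_0$ and $\mu_0$ also vanishes in probability, uniformly over $\mathcal Q$. So the objective of Algorithm 1 differs from $L^*$ by $o_P(1)$ uniformly over $\mathcal F$, which gives the excess-risk claim.

(ii) Replace the summands in (2.3) one at a time. The first two moments agree, so Taylor's formula gives
$$|(\mathcal M\mu_1-\mathcal M\mu_1')\varphi|\le C\|\varphi\|_{C^4}\Big\{\mathbb E_0\Big[1_{\mathcal B}\sum_i|W_i|^3\Big]+\mathbb P_0(\mathcal B^c)\Big\}\to0.$$
Combine this with (A.5) for both laws. ∎

### A.6 Proof of Proposition 3.3

The event $\{\varrho\ge1/4\}$ has exponentially small probability. Condition on $X_I=x$ and $\varrho=t<1/4$. Let $\lambda$ be the law of $K-1$ independent uniform points in the unit ball and one on the unit sphere. With the inner neighbors in random order, the rescaled offsets $z_1,\dots,z_K$ have density proportional to $\prod_jg(x+tz_j)$ with respect to $\lambda$. This density equals
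$$1+t\,\nabla\log g(x)\cdot\sum_jz_j+O(t^2).$$

Orthogonal equivariance gives $\mathbb E_\lambda Y=0$, $\mathbb E_\lambda[Y\sum_jz_j^\top]=aI$ and $\mathbb E_\lambda[YY^\top]=bI$, where $a$ and $b$ depend only on the generator. The conditional mean of $\varphi(\tilde X)-\varphi(x)$ is thus
$$t^2\big\{a\,\nabla\log g\cdot\nabla\varphi+\tfrac b2\operatorname{tr}\nabla^2\varphi\big\}(x)+O(t^3).$$

The mass of the ball of radius $\varrho$ about $x$ has the $\mathrm{Beta}(K,n-K)$ law. It equals $v_Ng(x)\varrho^N(1+O(\varrho^2))$, where $v_N$ is the volume of the unit ball. So $\mathbb E\varrho^3=O(n^{-3/N})$ and
$$\mathbb E[\varrho^2\mid x]=\gamma_K(ng(x))^{-2/N}+O(n^{-3/N}),\qquad\gamma_K=v_N^{-2/N}\,\frac{\Gamma(K+2/N)}{\Gamma(K)}.$$
Integrate against $g$ and then by parts. This gives the claim with $c_{\mathcal G}=\gamma_K\{a-\frac b2(1-2/N)\}$. ∎
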